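\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\rk}{\operatorname{rk}}

\title{\Large Tight oracle bounds for two Euclidean $k$-Center variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two Euclidean $k$-Center variants are known to admit factors below the $3$ that is optimal for them on general metrics. Matroid Center on the real line has a $2.5$-approximation (Angelidakis, Sergeev and Westermark), and Euclidean $k$-Supplier has a $(1+\sqrt3)$-approximation (Nagarajan, Schieber and Shachnai). Each algorithm accesses the constraint on the centers through one subroutine, matroid intersection or edge cover, and works for any down-closed constraint for which the corresponding oracle is supplied.

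We prove that both factors are optimal in this generality. Any algorithm that works for all down-closed constraints and has a smaller factor makes exponentially many oracle calls, even if it is adaptive, randomized and computationally unbounded. With the matroid intersection oracle, the optimal factor for the center problem is already $3$ on tree metrics and in the plane. These are oracle bounds. They do not settle the polynomial-time approximability of either problem.

We then turn to matroid constraints. Using a Rado-type theorem for intervals, we show non-constructively that the natural LP loses at most a factor $2$ on subsets of the line that satisfy a packing condition. These include the point sets of our $2.5$ lower bound. Finally, once outliers are allowed, Matroid Center on the line is $\mathtt{NP}$-hard to approximate within any factor below $3$, which is tight.
\end{abstract}

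\section{Introduction}

In a center problem one opens a set of centers, subject to some constraint, so that every point is close to an open center. Chakrabarty and Negahbani~\cite{CN} proposed to treat the constraint as an abstract set family. We use their formulation, without outliers for now.

\begin{definition}[$\cF$-Supplier and $\cF$-Center]
Let $X$ be a finite set of clients and $F$ a finite set of facilities in a metric space, and let $\cF\subseteq 2^F$ be closed under taking subsets. The radius of $S\subseteq F$ is $\rad(S)\coloneqq\max_{x\in X}\min_{s\in S}d(x,s)$, with $\rad(\emptyset)=\infty$. The $\cF$-Supplier problem asks for a set $S\in\cF$ of minimum radius. The case $X=F$ is called $\cF$-Center.
\end{definition}

Several points may share a location. We write $B_X(x,r)$ for the set of points of $X$ within distance $r$ of $x$, and $n\coloneqq|X\cup F|$. If $\cF$ consists of the independent sets of a matroid, we obtain Matroid Supplier and Matroid Center. If it consists of the sets of size at most $k$, we obtain $k$-Supplier. On general metrics all three problems have $3$-approximations~\cite{HS,CLLW}, and no smaller factor is possible unless $\mathtt{P}=\mathtt{NP}$~\cite{HS,Chuzhoy}.

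Geometry is known to help in two cases. For Matroid Center on the real line, Angelidakis, Sergeev and Westermark~\cite{ASW} gave a $2.5$-approximation, while Chen et al.~\cite{CLLW} proved hardness below $2$. For Euclidean $k$-Supplier, Nagarajan et al.~\cite{NSS} gave a $(1+\sqrt3)$-approximation, extended to outliers in~\cite{ASW,LNW}, while Feder and Greene~\cite{FG} proved hardness below $\sqrt7$.

Both algorithms use the geometry to build a combinatorial problem, which they pass to a subroutine. It is natural to ask whether better use of the same subroutines could narrow the gaps. One could select the representative clients more cleverly, replace the partition matroid of~\cite{ASW} by an arbitrary matroid, or call the subroutine many times and learn from its answers. The closest earlier result that we know of is a four-point example in~\cite{ASW}, which shows that the geometric lemma used there is tight. It excludes none of these options. To study them together, we turn the subroutines into oracles.

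\begin{definition}[Oracles]
The \emph{spanning oracle} takes a matroid $\cN$ on $F$ and returns a member of $\cF$ that spans $\cN$, or reports that there is none. For an integer $t\ge1$, the \emph{$t$-hitting oracle} takes a family $\cW$ of subsets of $F$, with each facility in at most $t$ of them. It returns a member of $\cF$ that meets every set of $\cW$, or reports that there is none.
\end{definition}

For a matroid constraint, with or without an additional knapsack constraint, the spanning oracle is a (weighted) matroid intersection computation. For a cardinality or knapsack constraint, the $2$-hitting oracle is a (weighted) edge cover computation.

An \emph{oracle algorithm with factor $\alpha$} knows the metric, accesses $\cF$ only through the oracle, and may use randomness and unlimited computation. For every down-closed $\cF$ and every correct oracle for it, the algorithm must output, with probability at least $1/2$, a member of $\cF$ of radius at most $\alpha\cdot\mathtt{OPT}$.

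\paragraph{Our results.} We determine the best factors achievable with polynomially many calls. The upper bounds in the first two theorems come from~\cite{ASW,CLLW,NSS}. Our contribution is the lower bounds.

\begin{theorem}\label{thm:center}
Consider oracle algorithms for $\cF$-Center that use the spanning oracle.
\begin{enumerate}
\item On the real line, factor $2.5$ is achievable with $O(n^2)$ calls, and every factor $\alpha<2.5$ requires $2^{\Omega(n)}$ calls.
\item On tree metrics, and in the Euclidean plane, factor $3$ is achievable with $O(n^2)$ calls, and every fixed factor $\alpha<3$ requires $2^{\Omega(n)}$ calls.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:supplier}
Fix $t\ge1$, and consider oracle algorithms for Euclidean $\cF$-Supplier that use the $t$-hitting oracle. Factor $1+\sqrt{2+2/t}$ is achievable with $O(n^2)$ calls in any dimension, and every smaller factor requires $2^{\Omega(n)}$ calls already in $\mathbb{R}^t$. In particular, for $t=2$ the optimal factor is $1+\sqrt3$, even in the plane.
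\end{theorem}

Next, we ask whether a matroid constraint allows more than its oracle does. For a matroid $\cM$ on $X$ and a radius $r$, the natural relaxation of Matroid Center is
\[
\mathcal{P}(r)\coloneqq\bigl\{y\in\mathbb{R}^X_{\ge0}:\ y(B_X(x,r))\ge1\ \ \forall x\in X,\quad y(U)\le\rk_\cM(U)\ \ \forall U\subseteq X\bigr\}.
\]
A family of sets is \emph{irredundant} if each member has an element that lies in no other member.

\begin{definition}[Packable set]
Let $X$ be a finite set of points on the line, and let $\cJ$ consist of the inclusion-minimal sets among the balls $B_X(x,2r)$, $x\in X$. We call $X$ \emph{$r$-packable} if the union of every irredundant family of $s$ members of $\cJ$ contains $s$ pairwise disjoint balls $B_X(x,r)$ with $x\in X$.
\end{definition}

\begin{theorem}\label{thm:lp}
If $X$ is $r$-packable, then every matroid on $X$ with $\mathcal{P}(r)\neq\emptyset$ has an independent set of radius at most $2r$. The point sets behind Theorem~\ref{thm:center}(1), on which oracle algorithms need exponentially many calls to get below radius $5$ when $\mathtt{OPT}\le2$, are $2$-packable.
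\end{theorem}

Our last result is an ordinary hardness result. In \emph{Robust} Matroid Center, only a prescribed number $p$ of the points has to be covered. This problem has a $3$-approximation on general metrics~\cite{HPST,CN}. We show that the improvement of~\cite{ASW} on the line extends neither to it nor to Matroid Supplier.

\begin{theorem}\label{thm:hard}
On the real line, Robust Matroid Center and Matroid Supplier are $\mathtt{NP}$-hard to approximate within any factor below $3$, even for partition matroids.
\end{theorem}

For Matroid Supplier, this strengthens the $(3-\varepsilon)$-hardness of Lee, Nagarajan and Wang~\cite{LNW}, whose construction uses polygons in the plane.

\paragraph{Note.} Our results fall short of determining the polynomial-time approximability of Matroid Center on the line or of Euclidean $k$-Supplier. The families $\cF$ in our oracle lower bounds are not matroids. Theorem~\ref{thm:lp} gives no efficient algorithm, and not every point set is packable. We leave open whether its conclusion holds for all subsets of the line.

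\paragraph{Overview of techniques.} Our oracle lower bounds plant a random solution in many distant copies of a small gadget. Hiding a feasible set from an oracle is a classical idea, used for instance for matroid parity~\cite{JK}. In our setting a call reveals nothing unless \emph{all} of its possible answers have small radius. We design the gadgets so that every such call excludes one of the possible planted solutions in each copy.

For the spanning oracle we must argue about all matroids at once. The least number of elements that a spanning set has in a set $U$ is an integer-valued supermodular function of $U$. On the line we exhibit sixteen points on which a few uncrossing steps for this function give a contradiction.

For Theorem~\ref{thm:lp} we do not reduce to a second matroid. Instead, we prove a sufficient condition for an independent set to meet every member of a family of \emph{overlapping} intervals. It follows from the topological Hall theorem of Aharoni and Berger~\cite{AB}.

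\paragraph{Organization of material.} Section~\ref{sec:framework} reduces oracle lower bounds to the construction of gadgets. Sections~\ref{sec:center} and~\ref{sec:supplier} prove Theorems~\ref{thm:center} and~\ref{thm:supplier}. Sections~\ref{sec:lp} and~\ref{sec:hard} prove Theorems~\ref{thm:lp} and~\ref{thm:hard}.

\section{The planted solution framework}\label{sec:framework}

We identify a call to either oracle with the family $\cU\subseteq2^F$ of sets that it asks for, that is, the spanning sets of $\cN$ or the hitting sets of $\cW$. This family is closed under taking supersets. For every $S\subseteq F$, the family of all supersets of $S$ is a legal call to both oracles. For one, take the matroid whose only base is $S$. For the other, take the singletons of $S$.

Let $0<r<\rho$. A \emph{gadget} is a finite metric space of clients and facilities, together with sets $C_1,\dots,C_s$ of facilities, each of radius at most $r$. Its \emph{$m$-fold instance} consists of $m$ copies at pairwise distance larger than $\rho$. In Euclidean space we use translates, and for trees we join the copies by long edges. The \emph{trace} of a set of facilities on a copy is its intersection with that copy.

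\begin{definition}[Obstruction]
A call $\cU$ is \emph{safe} if all its members have radius less than $\rho$. A gadget is an \emph{$(r,\rho)$-obstruction} for an oracle if the following holds for every $m$, every safe call $\cU$ on the $m$-fold instance, and every copy: some $C_j$ is not the trace on that copy of any member of $\cU$.
\end{definition}

\begin{lemma}\label{lem:plant}
Given an $(r,\rho)$-obstruction with $s$ sets, every oracle algorithm with factor $\alpha<\rho/r$ that makes at most $q$ calls on the $m$-fold instance satisfies $(q+1)(1-1/s)^m\ge1/2$.
\end{lemma}

\begin{proof}
In each copy choose one of $C_1,\dots,C_s$, uniformly and independently, and let $T$ be the union of the chosen sets. By the definition of an obstruction,
\begin{equation}\label{eq:safe}
\Pr[T\in\cU]\le(1-1/s)^m\qquad\text{for every fixed safe call }\cU.
\end{equation}
Let
\[
\cF_T\coloneqq\{S\subseteq F:\rad(S)\ge\rho\}\cup\{S:S\subseteq T\}.
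\]
This family is down-closed, and $\mathtt{OPT}\le\rad(T)\le r$. Hence a successful output has radius less than $\rho$ and is a subset of $T$.

The oracle answers as follows. If $\cU$ is not safe, it returns the lexicographically first member of $\cU$ of radius at least $\rho$. If $\cU$ is safe, it returns $T$ when $T\in\cU$, and reports ``none'' otherwise. The last answer is correct. Indeed, a member of $\cF_T$ in a safe call $\cU$ is a subset of $T$, which forces $T\in\cU$.

Fix the random bits of the algorithm. Consider the reference run in which unsafe calls are answered as above and all safe calls are answered with ``none'', stopped if it attempts more than $q$ calls. This run does not depend on $T$. If it outputs a set $S$ with $\rad(S)<\rho$, add the family of supersets of $S$ to its list of calls. This call is safe, and the list has at most $q+1$ safe calls in total.

Suppose that $T$ belongs to none of them. Then the real run coincides with the reference run, and its output has radius at least $\rho$ or is not a subset of $T$. By~\eqref{eq:safe}, the algorithm therefore succeeds with probability at most $(q+1)(1-1/s)^m$ over the choice of $T$. Averaging over the random bits proves the lemma.
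\end{proof}

For a fixed gadget we have $m=\Omega(n)$, so the lemma gives $q=2^{\Omega(n)}$. The next observation is our tool for the spanning oracle. For a matroid $\cN$ on $F$, define
\[
\varphi(U)\coloneqq\rk_\cN(F)-\rk_\cN(F\setminus U).
\]

\begin{observation}\label{obs:phi}
The function $\varphi$ is nonnegative, integer-valued and monotone, and:
\begin{enumerate}
\item $\varphi(U\cup V)+\varphi(U\cap V)\ge\varphi(U)+\varphi(V)$ for all $U,V\subseteq F$;
\item $\varphi(U)\le|S\cap U|$ for every $U\subseteq F$ and every spanning set $S$;
\item if all spanning sets have radius less than $\rho$, then $\varphi(\{f\in F:d(x,f)<\rho\})\ge1$ for every client $x$.
\end{enumerate}
\end{observation}

\begin{proof}
The first property is submodularity of the rank. The second follows from $\rk_\cN(F)=\rk_\cN(S)\le\rk_\cN(F\setminus U)+|S\cap U|$. For the third, the facilities at distance at least $\rho$ from $x$ form a set of radius at least $\rho$, which is therefore not spanning.
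\end{proof}

Thus, if a gadget is \emph{not} an obstruction for the spanning oracle, then on some copy there is a function $\varphi$ that has properties (1) and (3) and satisfies
\begin{equation}\label{eq:upper}
\varphi(U)\le\min_j|C_j\cap U|\qquad\text{for every set $U$ of facilities of that copy.}
\end{equation}

\section{Tight oracle bounds for \texorpdfstring{$\cF$}{F}-Center}\label{sec:center}

In this section we prove Theorem~\ref{thm:center}. The lower bounds rest on two lemmas, proved in Sections~\ref{sec:line} and~\ref{sec:treeplane}. In all gadgets of this section, every point is both a client and a facility.

\begin{lemma}\label{lem:line}
There is a $(2,5)$-obstruction for the spanning oracle on the real line.
\end{lemma}

\begin{lemma}\label{lem:treeplane}
There is a $(1,3)$-obstruction for the spanning oracle in a tree metric. For every $\alpha<3$ there is a $(1,\rho)$-obstruction for it in the plane with $\rho>\alpha$.
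\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
The lower bounds follow from Lemmas~\ref{lem:plant}, \ref{lem:line} and~\ref{lem:treeplane}.

For the upper bounds we recall the algorithms of~\cite{CLLW,ASW}. For each of the $O(n^2)$ distances $r$ between points, choose $R\subseteq X$ such that the balls $B_X(c,r)$, $c\in R$, are pairwise disjoint and every point is within distance $\gamma r$ of $R$. In any metric, a maximal set of points at pairwise distance larger than $2r$ gives $\gamma=2$. On the line such a set exists with $\gamma=1.5$, by Lemma~1 and the proof of Theorem~3 in~\cite{ASW}. Call the oracle on the partition matroid whose spanning sets are the sets that meet all these balls. Every answer has radius at most $(1+\gamma)r$, and there is an answer for $r=\mathtt{OPT}$. Return the best answer obtained.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:line}}\label{sec:line}

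The gadget is
\[
Y\coloneqq\{-8,\,-6,\,-4,\,-2,\ 0,\,1,\,2,\,3,\,4,\,5,\,6,\,7,\ 9,\,11,\,13,\,15\}.
\]
It is symmetric under the reflection $x\mapsto7-x$. We write $[a,b]$ for $\{x\in Y:a\le x\le b\}$. The following sets have radius $2$:
\begin{gather*}
C_1=\{-8,-2,3,7,13\},\qquad C_2=\{-6,0,4,9,15\},\\
C_3=\{-6,0,5,11,15\},\qquad C_4=\{-8,-4,2,7,13\},\\
C_5=\{-8,-4,1,6,11,15\}.
\end{gather*}
The reflection exchanges $C_1$ with $C_2$ and $C_3$ with $C_4$, and it fixes $C_5$.

Suppose that this is not a $(2,5)$-obstruction, and let $\varphi$ be as at the end of Section~\ref{sec:framework}. Applying~\eqref{eq:upper} with $C_1$, $C_1$, $C_5$ and $C_3$, respectively, we get
\begin{equation}\label{eq:bounds}
\varphi[-6,-4]=0,\qquad\varphi[0,2]=0,\qquad\varphi[2,5]=0,\qquad\varphi[-8,9]\le3.
\end{equation}
The reflected bounds hold as well. All distances are integers, so $\varphi(B_Y(x,4))\ge1$ for every $x\in Y$. For $x=-8,-2,3,6$, this says that $\varphi$ is at least $1$ on each of $[-8,-4]$, $[-6,2]$, $[0,7]$ and $[2,9]$. Supermodularity now gives
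\begin{align}
\varphi[-8,2]&\ge\varphi[-8,-4]+\varphi[-6,2]-\varphi[-6,-4]\ge2,\notag\\
\varphi[-8,7]&\ge\varphi[-8,2]+\varphi[0,7]-\varphi[0,2]\ge2+\varphi[0,7]\ge3,\label{eq:mid}\\
\varphi[2,7]&\ge\varphi[-8,7]+\varphi[2,9]-\varphi[-8,9]\ge3+1-3=1.\notag
\end{align}
The reflected argument gives $\varphi[0,5]\ge1$. Hence
\[
\varphi[0,7]\ge\varphi[0,5]+\varphi[2,7]-\varphi[2,5]\ge2.
\]
Substituting this into~\eqref{eq:mid}, we obtain $\varphi[-8,9]\ge\varphi[-8,7]\ge4$, which contradicts~\eqref{eq:bounds}.\qed

\subsection{The proof of Lemma~\ref{lem:treeplane}}\label{sec:treeplane}

In both cases we suppose that the gadget is not an obstruction, and derive a contradiction from the resulting function $\varphi$.

\paragraph{The tree.} Take three paths $o\,a_1a_2$, $o\,b_1b_2b_3b_4$ and $o\,c_1c_2c_3c_4$ with unit edges, sharing only the vertex $o$. The sets
\[
C_1=\{a_2,b_1,b_4,c_1,c_4\},\qquad C_2=\{o,a_2,b_3,c_3\},\qquad C_3=\{a_1,b_2,b_4,c_2,c_4\}
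\]
have radius $1$, and $\varphi$ is at least $1$ on every ball of radius $2$.

Let $Z=\{o,a_1,b_1,c_1\}$, $U_b=Z\cup\{b_2,b_3,b_4\}$ and $U_c=Z\cup\{c_2,c_3,c_4\}$. The balls of radius $2$ around $b_1$ and $b_4$ have union $U_b$. Their intersection $\{b_2,b_3\}$ is avoided by $C_1$. So $\varphi(U_b)\ge2$, and likewise $\varphi(U_c)\ge2$. The set $C_2$ shows that $\varphi(U_b\cup U_c)\le3$, and hence $\varphi(Z)=\varphi(U_b\cap U_c)\ge1$.

The ball of radius $2$ around $a_2$ is $\{o,a_1,a_2\}$. It meets $Z$ in $\{o,a_1\}$, which $C_1$ avoids. Therefore $\varphi(Z\cup\{a_2\})\ge2$. But $C_3$ has only one point in $Z\cup\{a_2\}$, contradicting~\eqref{eq:upper}.

\paragraph{The plane.} Take the vertices of a regular $\ell$-gon with unit sides, indexed by the integers modulo $\ell$. Here $\ell=3k+1\ge13$ is so large that the distance $\rho=1+2\cos(2\pi/\ell)$ between vertices three steps apart exceeds $\alpha$. The sets $C_j$ are the $\ell$ rotations of $\{0,3,\dots,3k\}$, each of radius $1$.

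An \emph{arc} is a set of consecutive vertices. The function $\varphi$ is at least $1$ on every arc with five vertices. By~\eqref{eq:upper}, it is at most $0$, $1$ and $2$ on arcs with at most $2$, $5$ and $8$ vertices, respectively. So every inclusion-minimal arc with $\varphi\ge1$ has between three and five vertices. Lift these minimal arcs to a periodic sequence of integer intervals $A_i=\{a_i,\dots,b_i\}$, $i\in\mathbb{Z}$, with both endpoints strictly increasing.

The arc $\{a_i+1,\dots,a_i+5\}$ contains a minimal arc, so $b_{i+1}\le a_i+5$. By minimality $\varphi(A_i\cap A_{i+1})=0$, so $\varphi(A_i\cup A_{i+1})\ge2$. This forces $b_{i+1}=a_i+5$ for every $i$. Since $|A_{i+1}|\ge3$, we get $a_{i+1}\le a_i+3$. In particular, $A_i$, $A_{i+1}$ and $A_{i+2}$ lie in an arc with nine vertices.

The set $A_i\cup A_{i+1}$ meets $A_{i+2}$ inside a proper subarc of $A_{i+2}$, so $\varphi(A_i\cup A_{i+1}\cup A_{i+2})\ge3$. This forces $a_{i+1}+5=b_{i+2}\ge a_i+8$. Hence $a_{i+1}=a_i+3$ for every $i$. Periodicity then implies that $3$ divides $\ell$, a contradiction.\qed

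\section{A tight oracle bound for Euclidean \texorpdfstring{$\cF$}{F}-Supplier}\label{sec:supplier}

In this section we prove Theorem~\ref{thm:supplier}. Let $\beta\coloneqq\sqrt{2+2/t}$, the side length of a regular simplex inscribed in the unit sphere of $\mathbb{R}^t$.

\begin{lemma}\label{lem:simplex}
There is a $(1,1+\beta)$-obstruction for the $t$-hitting oracle in $\mathbb{R}^t$.
\end{lemma}

\begin{proof}
The clients are the vertices $u_0,\dots,u_t$ of such a simplex. The facilities are the origin $o$ and the points
\[
g_{ij}\coloneqq u_i+(u_i-u_j)/\beta\qquad(i\neq j).
\]
We have $d(g_{ij},u_i)=1$ and $d(g_{ij},u_j)=1+\beta$. The sets of the gadget are $\{o\}$ and
\[
C_{ij}\coloneqq\{g_{ij}\}\cup\{g_{li}:l\ne i\}\qquad(i\ne j),
\]
all of radius $1$. Let $J_i$ be the set of facilities at distance less than $1+\beta$ from $u_i$. Since $g_{ij}\notin J_j$ and $g_{li}\notin J_i$, the set $C_{ij}$ avoids $J_i\cap J_j$.

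Consider a safe call, given by a family $\cW$, and one copy of the gadget. The complement of $J_i$ has radius at least $1+\beta$, so it is not a hitting set of $\cW$. Hence for each $i$ there is $W_i\in\cW$ with $W_i\subseteq J_i$.

Suppose that every set of the gadget is the trace of a hitting set of $\cW$. The trace $\{o\}$ shows that $o\in W_i$ for every $i$. The trace $C_{ij}$ shows that $W_i\not\subseteq J_i\cap J_j$, and so $W_i\ne W_j$. Thus $o$ lies in $t+1$ members of $\cW$, which is not allowed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supplier}]
The lower bound follows from Lemmas~\ref{lem:plant} and~\ref{lem:simplex}.

The upper bound is the argument of~\cite{NSS}, given there for $t=2$. For each client--facility distance $r$, take a maximal set $R$ of clients at pairwise distance larger than $\beta r$. If $c_0,\dots,c_t$ are within distance $r$ of a facility $f$, then
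\[
\sum_{i<j}\|c_i-c_j\|^2=(t+1)\sum_i\|c_i-f\|^2-\Bigl\|\sum_i(c_i-f)\Bigr\|^2\le(t+1)^2r^2=\binom{t+1}{2}\beta^2r^2.
\]
So every facility is within distance $r$ of at most $t$ members of $R$, and $\{B_F(c,r):c\in R\}$ is a legal call. Every answer has radius at most $(1+\beta)r$, and there is an answer for $r=\mathtt{OPT}$.
\end{proof}

\section{Factor \texorpdfstring{$2$}{2} for matroids on packable point sets}\label{sec:lp}

In this section we prove Theorem~\ref{thm:lp}. We first explain why the usual rounding scheme does not suffice. Given $y\in\mathcal{P}(r)$, that scheme uses $y$ and the metric to build a matroid $\cN$ such that $y$ dominates a convex combination of spanning sets of $\cN$, and all spanning sets have small radius. Integrality of the matroid intersection polytope then gives an independent set of $\cM$ that spans $\cN$. On the set $Y$ of Section~\ref{sec:line}, this cannot beat $2.5$.

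\begin{observation}
Let $y$ be the average of the indicator vectors of $C_1,\dots,C_5$, so that $y(B_Y(x,2))\ge1$ for all $x\in Y$. If $y$ dominates a convex combination of spanning sets of a matroid $\cN$ on $Y$, then $\cN$ has a spanning set of radius at least $5$.
\end{observation}

\begin{proof}
By Observation~\ref{obs:phi}, $\varphi(U)\le\lfloor y(U)\rfloor$ for all $U$. The four intervals in~\eqref{eq:bounds} have $y$-values $4/5$, $4/5$, $4/5$ and $19/5$, and so do their reflections. Hence~\eqref{eq:bounds} and its reflection hold. These are the only upper bounds on $\varphi$ used in Section~\ref{sec:line}, so the same contradiction arises if all spanning sets have radius less than $5$.
\end{proof}

We use the following theorem instead, and prove it in Section~\ref{sec:rado}. For pairwise disjoint intervals it is the theorem of Rado~\cite{Rado}. In general, one element may serve many intervals.

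\begin{theorem}\label{thm:rado}
Let $\cM$ be a matroid on a finite linearly ordered set $V$, and let $\cJ$ be a family of nonempty intervals of $V$. Suppose that the union of every irredundant family of $s$ members of $\cJ$ has rank at least $s$. Then some independent set of $\cM$ meets every member of $\cJ$.
\end{theorem}

The second ingredient is proved in Section~\ref{sec:packable}.

\begin{lemma}\label{lem:packable}
Every $m$-fold instance of the gadget $Y$ is $2$-packable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Order $X$ from left to right, breaking ties arbitrarily, so that all balls are intervals. Let $\cJ$ be the family of inclusion-minimal balls of radius $2r$, and let $y\in\mathcal{P}(r)$. The union $U$ of an irredundant family of $s$ members of $\cJ$ contains $s$ disjoint balls of radius $r$. Hence $\rk_\cM(U)\ge y(U)\ge s$. By Theorem~\ref{thm:rado}, some independent set meets every member of $\cJ$, and therefore every ball of radius $2r$. The second statement is Lemma~\ref{lem:packable}.
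\end{proof}

Packability is a real restriction. For $X=\{0,\pm1,\pm2,\pm4,\pm6,\pm8,\pm10\}$, the balls $B_X(-1,4)$ and $B_X(1,4)$ are minimal and form an irredundant family. Every ball of radius $2$ inside their union contains $0$, so $X$ is not $2$-packable.

\subsection{Proof of Theorem~\ref{thm:rado}}\label{sec:rado}

For a simplicial complex $\cC$, let $\eta(\cC)$ be its topological connectivity plus $2$. Thus $\eta(\{\emptyset\})=0$, a contractible complex has $\eta=\infty$, and suspension increases $\eta$ by at least $1$. Let $\cC[S]$ be the complex of faces contained in $S$. We use the following result.

\begin{theorem}[Aharoni and Berger, Theorem~4.5 in~\cite{AB}]\label{thm:AB}
Let $\cN$ be a matroid and $\cC$ a simplicial complex on the same finite ground set $V$. If $\eta(\cC[S])\ge\rk_\cN(V)-\rk_\cN(V\setminus S)$ for every $S\subseteq V$, then some base of $\cN$ is a face of $\cC$.
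\end{theorem}

The next lemma also follows from the theory of nonpure shellability of Bj\"orner and Wachs~\cite{BW}. We give a direct proof.

\begin{lemma}\label{lem:conn}
Let $\cJ$ be a family of nonempty intervals of a finite linearly ordered set $S$. Let $\cC$ be the complex of subsets of $S$ that contain no member of $\cJ$, and let $\mu(\cC)$ be the least size of a maximal face. Then $\eta(\cC)\ge\mu(\cC)$.
\end{lemma}

\begin{proof}
We use induction on $|S|$, the case $S=\emptyset$ being trivial. We may assume that no member of $\cJ$ contains another. Let $u$ be the first element of $S$. If $u$ lies in no member of $\cJ$, then $\cC$ is a cone and $\eta(\cC)=\infty$. Otherwise $u$ lies in exactly one member $J$. If $J=\{u\}$, then deleting $u$ and $J$ does not change $\cC$, and we apply induction.

In the remaining case, $J$ contains the second element $v$ of $S$, and $\{v\}\notin\cJ$. The faces that avoid $v$ form a cone with apex $u$. The complex $\cC$ is the union of this cone and the star of $v$, and these two contractible complexes intersect in the link $\mathcal{L}$ of $v$. So $\cC$ is homotopy equivalent to the suspension of $\mathcal{L}$.

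The link is the complex defined by the nonempty intervals $J'\setminus\{v\}$, $J'\in\cJ$, of the ordered set $S\setminus\{v\}$. Adding $v$ to a maximal face of $\mathcal{L}$ gives a maximal face of $\cC$. By induction,
\[
\eta(\cC)\ge\eta(\mathcal{L})+1\ge\mu(\mathcal{L})+1\ge\mu(\cC).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rado}]
Let $\cC$ be the complex of subsets of $V$ that contain no member of $\cJ$, and fix $S\subseteq V$. The complement in $S$ of a maximal face of $\cC[S]$ is an inclusion-minimal set $H$ that meets all members of $\cJ$ contained in $S$. By minimality, for each $h\in H$ one of these intervals meets $H$ exactly in $h$. This gives an irredundant family of $|H|$ intervals inside $S$, so $|H|\le\rk_\cM(S)$. By Lemma~\ref{lem:conn},
\[
\eta(\cC[S])\ge|S|-\rk_\cM(S)=\rk_{\cM^*}(V)-\rk_{\cM^*}(V\setminus S),
\]
where $\cM^*$ is the dual matroid. By Theorem~\ref{thm:AB}, some base of $\cM^*$ contains no member of $\cJ$. Its complement is a base of $\cM$ that meets every member of $\cJ$.
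\end{proof}

\subsection{The proof of Lemma~\ref{lem:packable}}\label{sec:packable}

The inclusion-minimal balls of radius $4$ in $Y$ are
\begin{gather*}
I_1=[-8,-4],\quad I_2=[-6,2],\quad I_3=[-4,4],\quad I_4=[-2,5],\quad I_5=[0,7],\\
I_6=[2,9],\quad I_7=[3,11],\quad I_8=[5,13],\quad I_9=[11,15].
\end{gather*}
The components of the intersection graph of an irredundant family have disjoint unions, so we may treat them separately. Let $K_1,\dots,K_s$ be one component, listed from left to right. It lies in one copy of $Y$, and its union $U$ is an interval of that copy.

By irredundance, some point of $Y$ lies strictly between $K_i$ and $K_{i+2}$ for each $i\le s-2$. For $a<b$, there is a point of $Y$ strictly between $I_a$ and $I_b$ exactly when
\begin{equation}\label{eq:sep}
a=1,\ b\ge5,\qquad\text{or}\qquad a=2,\ b\ge8,\qquad\text{or}\qquad 3\le a\le5,\ b=9.
\end{equation}
We now find $s$ disjoint balls of radius $2$ inside $U$. The case $s=1$ is trivial.
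\begin{enumerate}
\item $s=2$. The set $U$ contains $I_a\cup I_{a+1}$ for some $a$, and by symmetry we may assume $a\le4$. These unions are $[-8,2]$, $[-6,4]$, $[-4,5]$ and $[-2,7]$. Use the centers $\{-8,-2\}$, $\{-4,1\}$, $\{-2,3\}$ and $\{0,5\}$, respectively.
\item $s=3$. By~\eqref{eq:sep}, $U$ contains $[-8,7]$, $[-6,13]$ or $[0,15]$. Use the centers $\{-8,-2,3\}$, $\{-4,1,6\}$ and $\{4,9,15\}$, respectively.
\item $s=4$. Since $K_3\ne I_9$, condition~\eqref{eq:sep} gives $K_1\in\{I_1,I_2\}$. Since $K_2\ne I_1$, it gives $K_4\in\{I_8,I_9\}$. So $U\supseteq[-6,13]$, and we use the centers $\{-4,1,6,11\}$.
\item $s\ge5$. Condition~\eqref{eq:sep} forces $(K_1,K_3,K_5)=(I_1,I_5,I_9)$. So $s=5$ and $U=Y$, and we use the centers $\{-8,-2,3,9,15\}$.\qed
\end{enumerate}

\section{Tight hardness for suppliers and outliers on the real line}\label{sec:hard}

As in the reduction of Chen et al.~\cite{CLLW}, we use parts of size two to connect distant pieces of the line.

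\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Satisfiability is $\mathtt{NP}$-complete for CNF formulas in which each variable occurs at most three times~\cite{Tovey}. After repeatedly eliminating variables that occur with one sign only, and negating variables where needed, we may assume that each variable has exactly one negative occurrence and one or two positive occurrences.

We first build a Matroid Supplier instance from the following pieces, placed on the line at pairwise distance at least $3$.
\begin{itemize}
\item For each variable $v$, facilities $s_v^1$, $m_v$, $s_v^2$ at relative positions $-2$, $0$, $2$, and two clients at relative positions $-1$ and $1$.
\item For each clause, one client, and at distance $1$ from it one facility for each occurrence of a literal in that clause.
\end{itemize}
All parts of the partition matroid have capacity $1$. The facility $m_v$ forms a part with the negative occurrence of $v$. The facility $s_v^i$ forms a part with the $i$-th positive occurrence of $v$, or a part by itself if there is no such occurrence.

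Suppose that the formula is satisfiable. For each true variable $v$, open $m_v$ and the positive occurrences of $v$. For each false variable $v$, open $s_v^1$, $s_v^2$ and the negative occurrence of $v$. This set is independent and has radius $1$.

Conversely, let $S$ be independent with $\rad(S)<3$. Then $S$ contains an occurrence from each clause. Set $v$ to false exactly when its negative occurrence is in $S$. In that case $m_v\notin S$, so the two clients of $v$ force $s_v^1,s_v^2\in S$, and no positive occurrence of $v$ is in $S$. Thus every occurrence in $S$ is a true literal, and the formula is satisfied. This proves the claim for Matroid Supplier.

For Robust Matroid Center, replace each client by $N\coloneqq|F|+1$ points at its location, and put all these points in a new part of capacity $0$. Keep the facilities as points with their old parts, and let $p\coloneqq N|X|$, where $X$ is the original client set. Covering all client locations covers at least $p$ points. Missing one of them leaves at most $N(|X|-1)+|F|<p$ points covered. So the two instances have the same optimal radius.
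\end{proof}

\end{document}
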